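# Decoupling the Time Scales in VENUS Gives Optimal Variance Reduction for LMO Updates

Claude

*Autonomous unpublished manuscript*

## Abstract

VENUS is a variance-reduced momentum method whose steps come from the linear minimization oracle (LMO) of a general norm. Its complexity bound pays for the geometry through two norm-equivalence constants. We determine what the geometry must cost under the same assumptions. For the layerwise norms of Muon, Scion and Gluon, with ranks $r_\ell$ and radii $t_\ell$, the minimax number of stochastic gradients is, up to universal constants,

$$\frac{L\Delta+\sigma^2\sum_\ell r_\ell t_\ell^2}{\varepsilon^2}+\sum_\ell r_\ell\min\left\{\frac{t_\ell\delta\sigma\Delta}{\varepsilon^3},\ \frac{t_\ell^2\min\{L,\delta\}\sigma^2\Delta}{\varepsilon^4}\right\}.$$

VENUS attains this rate once each layer has its own refresh weight and correction scale. In a standard geometry of width $r$, the coefficient of $\varepsilon^{-3}$ falls from order $r^2$ to order $r$. For an arbitrary norm, we identify the optimal coefficient with a mixed type constant, up to a logarithmic factor independent of $\varepsilon$. The lower bounds hold in sufficiently high dimension for all randomized algorithms, including those that revisit samples.

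## 1 Introduction

We seek a point $\widehat x$ with $\mathbb E\|\nabla f(\widehat x)\|_*\le\varepsilon$ for the nonconvex problem

$$\min_{x\in\mathbb R^d} f(x):=\mathbb E_\xi[f_\xi(x)], \tag{1}$$

where $\|\cdot\|_*$ is dual to a given norm $\|\cdot\|$. Muon, Scion and Gluon (Jordan et al., 2024; Pethick et al., 2025; Riabinin et al., 2025) take steps

$$x_{k+1}=x_k+\mathrm{lmo}_\eta(m_k),\qquad \mathrm{lmo}_\eta(m)\in\arg\min_{\|s\|\le\eta}\langle m,s\rangle. \tag{2}$$

VENUS (Anonymous, 2026) extends the estimators of Cutkosky & Orabona (2019) and Yuan et al. (2025). It builds $m_k$ from two independent samples $\xi,\zeta$:

$$m_{k+1}=(1-\beta)\big(m_k+\gamma[\nabla f_\zeta(x_{k+1})-\nabla f_\zeta(x_k)]\big)+\beta\big(\tau\nabla f_\xi(x_{k+1})+(1-\tau)\nabla f_\zeta(x_{k+1})\big). \tag{3}$$

The gradient difference is the *transport*, and the last term is the *refresh*.

Let $L$ be the smoothness constant, $\Delta$ the initial gap, $\sigma^2$ the Euclidean variance, and $\delta_\gamma$ the $\gamma$-similarity constant of Shulgin et al. (2026). Let $\rho,\bar\rho$ be the best constants in $\rho\|v\|_2\le\|v\|_*\le\bar\rho\|v\|_2$, and put $\sigma_*:=\bar\rho\sigma$. Up to constant factors, Theorem 1 of Anonymous (2026) bounds the number of gradients by

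$$\frac{\sigma_*^2+L\Delta}{\varepsilon^2}+\frac{\bar\rho^2}{\rho}\cdot\frac{\delta_\gamma\sigma\Delta}{\varepsilon^3}+\frac{(1-\gamma)L\sigma_*^2\Delta}{\varepsilon^4}. \tag{4}$$

Two lines of work bear on whether (4) can be improved. **The first** gives upper bounds. Qian et al. (2025) prove an $\varepsilon^{-3}$ rate for Gluon with a common momentum weight, under layerwise Euclidean noise conditions. For methods without variance reduction, Zhang & Lin (2026) and Sokolov et al. (2026) replace norm equivalence by martingale type or regularity constants. These dominate the type-2 constant $T$ of the dual norm, so the same replacement in (4) would give a coefficient of order $\bar\rho T$ at best.

**The second** gives lower bounds. The exponent $\varepsilon^{-3}$ is already optimal in Euclidean space (Arjevani et al., 2023), where Fradin et al. (2025) also separate smoothness from similarity. Hübler et al. (2026) and Zhang & Lin (2026) find the sharp rank dependence for one spectral layer without a similarity assumption. To our knowledge, the optimal dependence of variance reduction on the geometry has not been determined.

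Several of our tools have precedents. Layer-dependent momentum weights are allowed by Gruntkowska et al. (2025). Our estimator for general norms is a form of nested variance reduction (Zhou et al., 2020), arranged on a binary tree as in Asi et al. (2021) and Arora et al. (2023). Our hard instances adapt the chains of Carmon et al. (2020) and Arjevani et al. (2023), and noise that reveals individual rows appears in Zhang & Lin (2026). Type constants and their extremal families are classical (Tomczak-Jaegermann, 1989).

### 1.1 Contributions

(i) We introduce a mixed type constant $\Gamma$, which can be polynomially smaller than both $\bar\rho^2/\rho$ and $\bar\rho T$ (Proposition 1).

(ii) For layerwise norms, we determine the minimax complexity in every noise regime, with no logarithmic loss (Theorem 1). The optimal method has one loop and uses three gradients per step.

(iii) For every norm, we prove an upper bound that is never worse in order than (4), together with nearly matching lower bounds (Theorems 2 and 3).

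## 2 The price of a geometry is a mixed type constant

The noise in a gradient difference is bounded in two ways: in $\|\cdot\|_2$ by the variance assumption, and in $\|\cdot\|_*$ by similarity. We therefore use a constant that involves both norms.

Let $\omega_i$ be independent uniform signs. Define $T^2$, $\Gamma$ and $G(\theta)$, for $\theta>0$, as the smallest constants such that, for every finite family $(z_i)$, the quantity $\mathbb E\|\sum_i\omega_iz_i\|_*^2$ is at most, respectively,

$$T^2\sum_i\|z_i\|_*^2,\qquad \Gamma\sum_i\|z_i\|_2\|z_i\|_*,\qquad G(\theta)\sum_i\big(\theta\|z_i\|_2^2+\theta^{-1}\|z_i\|_*^2\big).$$

Set

$$\Gamma^+:=\sup_{\theta>0}\Big(\sum_{j\in\mathbb Z}G(2^j\theta)^{1/3}\Big)^3.$$

Our main example is the *layerwise norm* on matrices $X^\ell\in\mathbb R^{r_\ell\times d_\ell}$, with $r_\ell\le d_\ell$ and radii $t_\ell>0$:

$$\|X\|=\max_\ell\frac{\|X^\ell\|_{\rm op}}{t_\ell},\qquad \|V\|_*=\sum_\ell t_\ell\|V^\ell\|_{\rm nuc}. \tag{5}$$

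A normalized vector is a layer with $r_\ell=1$, and a sign-updated tensor is a collection of $1\times1$ layers. For matrices, $\|\cdot\|_2$ denotes the Frobenius norm. The symbols $O$, $\lesssim$ and $\asymp$ hide only universal constants.

**Proposition 1** (Size of the mixed type constant)**.**

*(a) Every norm satisfies $T\le\min\{\bar\rho/\rho,\sqrt d\}$ and*

$$\bar\rho\le\Gamma\le3\Gamma^+\lesssim\min\{\bar\rho T,\ \Gamma\log^3(2T)\}.$$

*(b) For the norm (5),*

$$\Gamma=\sum_\ell r_\ell t_\ell,\qquad T^2=\sum_\ell r_\ell,\qquad \bar\rho^2=\sum_\ell r_\ell t_\ell^2,\qquad \rho=\min_\ell t_\ell.$$

*(c) If $\|\cdot\|_*$ is the $\ell_q$ norm of $r$ coordinates or of $r$ singular values, with $1\le q\le\infty$, then $\Gamma\asymp\Gamma^+\asymp r^{\max\{2/q-1,\,0\}}$.*

Appendix A contains the proof. The table compares the orders of the resulting coefficients of $\varepsilon^{-3}$. Its first row uses the Scion scaling of a hidden layer and a classifier head.

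| Geometry | $\bar\rho^2/\rho$ in (4) | $\bar\rho T$ | $\Gamma$ |
|---|---|---|---|
| $r\times r$ spectral layer of radius $1$ and $r\times r$ sign layer of radius $1/r$ | $r^2$ | $r^{3/2}$ | $r$ |
| $\ell_1$ ball in $\mathbb R^d$ | $\sqrt d$ | $\sqrt{\log d}$ | $1$ |
| One $r\times r$ spectral layer | $r$ | $r$ | $r$ |

## 3 Decoupling the time scales gives optimal methods

### 3.1 Algorithm construction

A scalar $\beta$ makes every component of (3) forget at the same speed. We remove this restriction in two ways. Both methods start from an average $m_0$ of $B=\lceil\sigma_*^2/\varepsilon^2\rceil$ independent gradients at $x_0$. Both take the steps (2) and return $\widehat x$ chosen uniformly from $x_0,\dots,x_{K-1}$.

**Algorithm 1** (Layerwise VENUS)**.** Fix any $\tau\in[0,1]$. At each step draw one fresh pair $\xi,\zeta$, shared by all layers. Apply (3) to layer $\ell$ with parameters $(\beta_\ell,\gamma_\ell,\tau)$.

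A general norm has no layers, so the second method assigns separate samples to separate transport distances.

**Algorithm 2** (Dyadic estimator)**.** Let $K=2^J$ and fix batch sizes $b_0,\dots,b_{J-1}$. For $1\le k<K$, let $2^j$ be the largest power of two dividing $k$. After computing $x_k$, draw $b_j$ fresh samples and set

$$m_k=m_{k-2^j}+\frac1{b_j}\sum_{i=1}^{b_j}\big(\nabla f_{\zeta_i}(x_k)-\nabla f_{\zeta_i}(x_{k-2^j})\big).$$

### 3.2 Convergence analysis

#### 3.2.1 Assumptions

Let $L,\Delta,\sigma,\delta>0$ and $Z_\xi(x):=\nabla f_\xi(x)-\nabla f(x)$. An instance is *admissible* if, for all $x,y$,

$$f(x_0)-\inf f\le\Delta,\qquad \|\nabla f(x)-\nabla f(y)\|_*\le L\|x-y\|, \tag{A1}$$

$$\mathbb EZ_\xi(x)=0,\qquad \mathbb E\|Z_\xi(x)\|_2^2\le\sigma^2, \tag{A2}$$

$$\mathbb E\|Z_\xi(x)-Z_\xi(y)\|_*^2\le\delta^2\|x-y\|^2. \tag{A3}$$

The assumptions behind (4) imply these with $\delta=2\delta_\gamma/\gamma$ (Appendix A.1). The upper bounds allow $\delta=\infty$, which covers $\gamma=0$. We assume $\varepsilon^2<L\Delta$, since otherwise $\|\nabla f(x_0)\|_*\le\sqrt2\,\varepsilon$.

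For the lower bounds, $\xi^1,\xi^2,\dots$ are i.i.d., and a query $(x,i)$ returns $\nabla f_{\xi^i}(x)$. Algorithms may be randomized and adaptive, and may return to any earlier sample. An algorithm *solves* the problem if $\mathbb E\|\nabla f(\widehat x)\|_*\le\varepsilon$ on every admissible instance.

As in the Euclidean theory, hard instances need many coordinates. For (5), we let the widths $d_\ell$ grow. For a general norm, we use its *$M$-fold replica*, the norm $(\sum_{c=1}^M\|x_c\|^2)^{1/2}$ on $(\mathbb R^d)^M$. Neither operation changes the corresponding upper bounds.

#### 3.2.2 Complexity results

Put $\mu:=\min\{L,\delta\}$ and

$$\mathcal C(\varepsilon):=\frac{\sigma_*^2+L\Delta}{\varepsilon^2}+\sum_\ell r_\ell\min\left\{\frac{t_\ell\delta\sigma\Delta}{\varepsilon^3},\ \frac{t_\ell^2\mu\sigma^2\Delta}{\varepsilon^4}\right\}. \tag{6}$$

Let $\mathcal V:=\{\ell:t_\ell\sigma\mu\ge\delta\varepsilon\}$ be the set of layers where the first entry attains the minimum. Write $\Gamma_{\mathcal V}:=\sum_{\ell\in\mathcal V}r_\ell t_\ell$ and $\sigma_0^2:=\sigma^2\sum_{\ell\notin\mathcal V}r_\ell t_\ell^2$.

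**Theorem 1** (Minimax complexity for layerwise norms)**.** *Consider the norm (5).*

*(a) Run Algorithm 1 with*

$$\eta=\min\left\{\frac\varepsilon L,\frac{\varepsilon^2}{\Gamma_{\mathcal V}\delta\sigma},\frac{\varepsilon^3}{\mu\sigma_0^2}\right\},\qquad K=\left\lceil\frac{\Delta}{\eta\varepsilon}\right\rceil,$$

*dropping an entry if its set of layers is empty, and with*

$$(\beta_\ell,\gamma_\ell)=\begin{cases}\left(\dfrac{\delta\eta}{\delta\eta+t_\ell\sigma},\ 1\right),&\ell\in\mathcal V,\\[3mm] \left(\dfrac{\varepsilon^2}{\varepsilon^2+\sigma_0^2},\ \mathbf 1_{\{\delta<L\}}\right),&\ell\notin\mathcal V.\end{cases}$$

*Then $\mathbb E\|\nabla f(\widehat x)\|_*\le12\varepsilon$ after $O(\mathcal C(\varepsilon))$ gradient evaluations.*

*(b) There is a universal $c>0$ such that, if $\varepsilon\le c\sqrt{L\Delta}$ and the widths $d_\ell$ are large enough in terms of the other parameters, every algorithm that solves the problem needs at least $c\,\mathcal C(\varepsilon)$ queries.*

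For a general norm and a distance $\lambda>0$, let

$$\Psi_\lambda(z):=\frac{\|z\|_2^2}{\sigma^2}+\frac{\|z\|_*^2}{\delta^2\lambda^2}.$$

Let $n_\varepsilon(\lambda)$ be the least $n\ge1$ such that

$$\mathbb E\Big\|\sum_{i=1}^n\omega_iz_i\Big\|_*^2\le n\varepsilon^2\sum_{i=1}^n\Psi_\lambda(z_i)\quad\text{for all }z_1,\dots,z_n. \tag{7}$$

This batch size suffices to transport a gradient over distance $\lambda$ with error $O(\varepsilon)$. Define

$$\mathcal N(\varepsilon):=\frac{\sigma_*^2}{\varepsilon^2}+\sup_{\lambda\ge\varepsilon/L}\frac{\Delta\,n_\varepsilon(\lambda)}{\varepsilon\lambda}.$$

**Theorem 2** (Upper bounds for every norm)**.** *Run Algorithm 2 with $\eta=\varepsilon/L$ and $J=\lceil\log_2(L\Delta/\varepsilon^2)\rceil$. For the cheapest of the three batch schedules in Appendix B.3, it achieves $\mathbb E\|\nabla f(\widehat x)\|_*\le14\varepsilon$ with*

$$O\left(\frac{\sigma_*^2+L\Delta}{\varepsilon^2}+\min\left\{\frac{\Gamma^+\delta\sigma\Delta}{\varepsilon^3},\ \frac{L\sigma_*^2\Delta}{\varepsilon^4}\right\}\right) \tag{8}$$

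*gradient evaluations. This number is also $O(J^4\mathcal N(\varepsilon))$.*

**Theorem 3** (Lower bounds for every norm)**.** *There is a universal $c>0$ such that, for every norm and every $\varepsilon\le c\sqrt{L\Delta}$, solving the problem on a suitable replica requires*

*(a) at least $c\,\mathcal N(\varepsilon)$ queries;*

*(b) at least $c\,\Gamma\delta\sigma\Delta/\varepsilon^3$ queries, if $\varepsilon$ is small enough in terms of the norm and $L,\Delta,\sigma,\delta$.*

Dividing $\varepsilon$ by 12 or 14 changes the upper bounds only by constant factors; for $\mathcal N$, see Lemma 2. Hence the optimal coefficient of $\delta\sigma\Delta/\varepsilon^3$ lies between $c\Gamma$ and $O(\Gamma\log^3(2T))$ for every norm. It is of order exactly $\Gamma$ for layerwise, $\ell_q$ and Schatten norms.

**Comparison with VENUS.** If $\gamma\ge1/2$, we may take $\delta=4\delta_\gamma$, and Proposition 1 gives $\Gamma\lesssim\Gamma^+\lesssim\bar\rho^2/\rho$. If $\gamma<1/2$, the last term of (4) is at least $L\sigma_*^2\Delta/(2\varepsilon^4)$. Thus (6) and (8) are at most a constant multiple of (4) for every $\gamma$ and $\tau$. The table shows that the gain can be polynomial in the dimension.

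## A Deferred material for Sections 2 and 3.2.1

### A.1 Discussion of the assumptions

The $\gamma$-similarity condition says that

$$Y:=\gamma\big(\nabla f_\xi(x)-\nabla f_\xi(y)\big)-\big(\nabla f(x)-\nabla f(y)\big)$$

satisfies $\mathbb E\|Y\|_*^2\le\delta_\gamma^2\|x-y\|^2$. Since $Y-\mathbb EY=\gamma(Z_\xi(x)-Z_\xi(y))$, the Minkowski and Jensen inequalities give (A3) with $\delta=2\delta_\gamma/\gamma$.

The dual norm of a replica is $(\sum_c\|v_c\|_*^2)^{1/2}$. Sum the inequalities defining $\bar\rho,T,G,\Gamma$ and $n_\varepsilon$ over the copies, using Cauchy–Schwarz for $\Gamma$. This shows that replication does not increase these quantities. Restricting to one copy shows that it does not decrease them.

### A.2 Proof of Proposition 1

*(a)* Comparison with the Euclidean norm gives $T\le\bar\rho/\rho$. By John's theorem, every norm on $\mathbb R^d$ is within a factor $\sqrt d$ of an inner-product norm, so $T\le\sqrt d$. Families with one vector give $\Gamma\ge\bar\rho$.

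Next, group the nonzero $z_i$ by the integer $j$ for which $\|z_i\|_*/\|z_i\|_2\in[2^j,2^{j+1})$. In group $j$,

$$2^j\|z_i\|_2^2+2^{-j}\|z_i\|_*^2\le3\|z_i\|_2\|z_i\|_*.$$

Minkowski's inequality over the groups, followed by Cauchy–Schwarz, gives $\Gamma\le3\sum_jG(2^j)\le3\Gamma^+$.

The definitions imply

$$G(\theta)\le\min\{T^2\theta,\ \bar\rho^2/\theta,\ \Gamma/2\}.$$

The first two bounds cross at $\theta=\bar\rho/T$. Summing two geometric series gives $\Gamma^+\lesssim\bar\rho T$. For the other bound, consider any dyadic grid. Its points outside $[\bar\rho/T^2,\bar\rho]$ contribute $O(\bar\rho^{1/3})=O(\Gamma^{1/3})$ to $\sum G^{1/3}$. At most $1+2\log_2T$ points lie inside, and each contributes at most $\Gamma^{1/3}$.

*(b)* The values of $\rho$ and $\bar\rho$ follow from $\|V^\ell\|_2\le\|V^\ell\|_{\rm nuc}\le\sqrt{r_\ell}\|V^\ell\|_2$. They are attained by a rank-one matrix and by $V^\ell=t_\ell[I\ \ 0]$. The same inequalities and Cauchy–Schwarz give

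$$\sum_\ell t_\ell^2\|V^\ell\|_2^2\le\|V\|_*^2\le\Big(\sum_\ell r_\ell t_\ell\Big)\sum_\ell t_\ell\|V^\ell\|_2^2. \tag{9}$$

Apply the right inequality to $V=\sum_i\omega_iz_i$ and take expectations, so that the cross terms vanish. The left inequality and Cauchy–Schwarz give $\sum_\ell t_\ell\|z_i^\ell\|_2^2\le\|z_i\|_2\|z_i\|_*$. Hence $\Gamma\le\sum_\ell r_\ell t_\ell$, and the diagonal matrix units of all layers give equality.

Likewise, $\|V\|_*^2\le(\sum_\ell r_\ell)\sum_\ell t_\ell^2\|V^\ell\|_2^2$ gives $T^2\le\sum_\ell r_\ell$. The diagonal units divided by their radii give equality.

*(c)* If $q\le2$, then $\Gamma^+\lesssim\bar\rho^2/\rho=r^{2/q-1}$, and the coordinate or diagonal units give $\Gamma\ge r^{2/q-1}$.

If $q\ge2$, then $\bar\rho=1$. Define $u$ by $1/u=1/8+3/(4q)$, so that $2\le u\le\min\{q,8\}$. The $\ell_u$ and Schatten-$u$ norms have type-2 constant at most $\sqrt{u-1}$ (Ball et al., 1994). By Hölder's inequality and the weighted AM–GM inequality,

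$$\mathbb E\Big\|\sum_i\omega_iz_i\Big\|_q^2\le7\sum_i\|z_i\|_u^2\le7\sum_i\|z_i\|_2^{1/2}\|z_i\|_q^{3/2}\le7\sqrt\theta\sum_i\big(\theta\|z_i\|_2^2+\theta^{-1}\|z_i\|_q^2\big).$$

Thus $G(\theta)\le\min\{7\sqrt\theta,1/\theta\}$, and $1\le\Gamma\lesssim\Gamma^+\lesssim1$. □

## B Proofs of the upper bounds

### B.1 LMO descent

Let $e_k:=m_k-\nabla f(x_k)$. The choice of $B$ gives $\mathbb E\|e_0\|_*\le\varepsilon$. The next lemma is the standard descent estimate, also used by Anonymous (2026).

**Lemma 1** (LMO descent)**.** *If $\eta\le\varepsilon/L$ and $K\ge\Delta/(\eta\varepsilon)$, then*

$$\mathbb E\|\nabla f(\widehat x)\|_*\le\frac{3\varepsilon}2+\frac2K\sum_{k<K}\mathbb E\|e_k\|_*.$$

*Proof.* The step $s_k=\mathrm{lmo}_\eta(m_k)$ satisfies

$$\langle\nabla f(x_k),s_k\rangle\le-\eta\|m_k\|_*+\eta\|e_k\|_*\le-\eta\|\nabla f(x_k)\|_*+2\eta\|e_k\|_*.$$

Insert this in $f(x_{k+1})\le f(x_k)+\langle\nabla f(x_k),s_k\rangle+L\eta^2/2$. Sum over $k<K$, take expectations and divide by $\eta K$. □

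### B.2 Layerwise estimator tracking

*Proof of Theorem 1(a).* Subtracting the true gradient from (3) gives

$$e^\ell_{k+1}=(1-\beta_\ell)e_k^\ell+q_{k+1}^\ell,\qquad q^\ell_{k+1}:=(1-\beta_\ell)u^\ell_{k+1}+\beta_\ell\bar Z^\ell_{k+1}.$$

Here $\bar Z_{k+1}=\tau Z_\xi(x_{k+1})+(1-\tau)Z_\zeta(x_{k+1})$ is conditionally centered, with $\mathbb E\|\bar Z_{k+1}\|_2^2\le\sigma^2$. The term $u^\ell_{k+1}$ is layer $\ell$ of $Z_\zeta(x_{k+1})-Z_\zeta(x_k)$ if $\gamma_\ell=1$, and of $\nabla f(x_k)-\nabla f(x_{k+1})$ if $\gamma_\ell=0$.

Write $e_k^\ell=(1-\beta_\ell)^ke_0^\ell+\tilde e_k^\ell$, where $\tilde e$ obeys the same recursion from $\tilde e_0=0$. The first part has expected dual norm at most $\varepsilon$. We bound the second part on the two sets of layers separately.

*Layers in $\mathcal V$.* The innovations are conditionally centered, so

$$\mathbb E\|\tilde e^\ell_{k+1}\|_2^2\le(1-\beta_\ell)\mathbb E\|\tilde e^\ell_k\|_2^2+\mathbb E\|q^\ell_{k+1}\|_2^2.$$

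Summing over time gives

$$\sum_{k<K}\mathbb E\|\tilde e_k^\ell\|_2^2\le\frac1{\beta_\ell}\sum_{k=1}^K\mathbb E\|q_k^\ell\|_2^2. \tag{10}$$

The weights satisfy $(1-\beta_\ell)/\beta_\ell=t_\ell\sigma/(\delta\eta)$ and $t_\ell\beta_\ell\le\delta\eta/\sigma$. By the left side of (9) and by (A3),

$$\sum_{\ell\in\mathcal V}\frac{t_\ell}{\beta_\ell}\mathbb E\|q_k^\ell\|_2^2\le\frac{2\sigma}{\delta\eta}\sum_{\ell\in\mathcal V}t_\ell^2\,\mathbb E\|u_k^\ell\|_2^2+\frac{2\delta\eta}{\sigma}\mathbb E\|\bar Z_k\|_2^2\le4\delta\sigma\eta.$$

Combine this with (10) and the right side of (9), applied to the layers in $\mathcal V$. We obtain

$$\frac1K\sum_{k<K}\mathbb E\|\tilde e_k^{\mathcal V}\|_*^2\le4\Gamma_{\mathcal V}\delta\sigma\eta\le4\varepsilon^2.$$

*Layers outside $\mathcal V$.* These share one pair $(\beta,\gamma)$. By the choice of $\gamma$, the restriction of $u_k$ to them has expected dual norm at most $\mu\eta$. Unroll the recursion. By the triangle inequality, the terms containing $u$ contribute at most

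$$\frac{1-\beta}{\beta}\,\mu\eta=\frac{\sigma_0^2\mu\eta}{\varepsilon^2}\le\varepsilon.$$

The terms containing $\bar Z$ are orthogonal martingale differences. Their sum has Euclidean second moment at most $\beta^2\sigma^2/(1-(1-\beta)^2)\le\beta\sigma^2$. It therefore contributes at most $\sigma_0\sqrt\beta\le\varepsilon$.

The average of $\mathbb E\|e_k\|_*$ is thus at most $\varepsilon+2\varepsilon+2\varepsilon$, and Lemma 1 gives the accuracy. The cost is at most $B+3K$, where

$$K\le1+\frac{L\Delta}{\varepsilon^2}+\frac{\Gamma_{\mathcal V}\delta\sigma\Delta}{\varepsilon^3}+\frac{\mu\sigma_0^2\Delta}{\varepsilon^4}.$$

The last two terms add up to the sum over layers in (6). □

### B.3 Dyadic estimator tracking and complexity

**Lemma 2** (Batch sizes)**.** *For $a,\lambda>0$ and every integer $\kappa\ge1$,*

$$n_a(\lambda)\le\left\lceil\frac{\min\{\sigma_*^2,\ \sigma\delta\lambda\,G(\delta\lambda/\sigma)\}}{a^2}\right\rceil,\qquad n_{a/\kappa}(\lambda)\le\kappa^2n_a(\kappa\lambda).$$

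*Consequently, $\mathcal N(a/\kappa)\le\kappa^4\mathcal N(a)$.*

*Proof.* For the first bound, use $\bar\rho^2\|z\|_2^2\le\sigma_*^2\Psi_\lambda(z)$. With $\theta=\delta\lambda/\sigma$, use also $\theta\|z\|_2^2+\theta^{-1}\|z\|_*^2=\sigma\delta\lambda\Psi_\lambda(z)$.

For the second bound, let $n=n_a(\kappa\lambda)$ and split $n\kappa^2$ vectors into $n$ groups of size $\kappa^2$. For a group $I$, let $Y_I=\sum_{i\in I}\omega_iz_i$. Orthogonality in $\|\cdot\|_2$ and the triangle inequality in $\|\cdot\|_*$ give

$$\mathbb E\Psi_{\kappa\lambda}(Y_I)\le\sum_{i\in I}\Psi_\lambda(z_i).$$

The $Y_I$ are independent and symmetric, so we may insert fresh signs and apply (7) conditionally. This yields $\mathbb E\|\sum_IY_I\|_*^2\le na^2\sum_i\Psi_\lambda(z_i)$, which is (7) for $n\kappa^2$ vectors at accuracy $a/\kappa$. The last claim follows by substituting $\lambda'=\kappa\lambda$ in the supremum. □

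*Proof of Theorem 2.* Let $\lambda_j=2^j\varepsilon/L$. Choose $a_j>0$ with $\sum_{j<J}a_j\le\varepsilon$, and set $b_j=n_{a_j}(\lambda_j)$.

Consider an index $k$ of level $j$. Given the past, $e_k-e_{k-2^j}$ is the mean of $b_j$ independent copies of the centered vector $Y=Z_\zeta(x_k)-Z_\zeta(x_{k-2^j})$. Since $\|x_k-x_{k-2^j}\|\le\lambda_j$, assumptions (A2) and (A3) give $\mathbb E\Psi_{\lambda_j}(Y)\le5$. Symmetrization costs a factor 4 in the second moment, so (7) gives

$$\mathbb E\|e_k-e_{k-2^j}\|_*^2\le20a_j^2.$$

Removing the binary digits of $k$ one at a time reaches $0$ and uses each level at most once. Hence $\mathbb E\|e_k\|_*\le\varepsilon+5\sum_ja_j\le6\varepsilon$, and Lemma 1 gives the accuracy.

There are $2^{J-1-j}$ indices of level $j$, and each costs $2b_j$ gradients. The total cost is at most

$$B+\sum_{j<J}\frac{2\Delta}{\varepsilon\lambda_j}\,n_{a_j}(\lambda_j).$$

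Lemma 2 bounds the sum for each of three schedules.

1. Let $G_j=G(\delta\lambda_j/\sigma)$, $S=\sum_{j<J}G_j^{1/3}$ and $a_j=\varepsilon G_j^{1/3}/S$. The sum is at most $4L\Delta/\varepsilon^2+2S^3\delta\sigma\Delta/\varepsilon^3$, and $S^3\le\Gamma^+$.
2. Let $a_j=2^{-j/3}\varepsilon/5$. The sum is $O(L\Delta/\varepsilon^2+L\sigma_*^2\Delta/\varepsilon^4)$.
3. Let $a_j=\varepsilon/J$. Each term is at most $2J^3\mathcal N(\varepsilon)$, so the sum is at most $2J^4\mathcal N(\varepsilon)$.

If $\delta=\infty$, only the last two schedules are used. Finally, $B\le(\sigma_*^2+L\Delta)/\varepsilon^2\le\mathcal N(\varepsilon)$. □

## C Proofs of the lower bounds

We place many independent Euclidean chains in one normed space. Each chain has its own link length and its own probability of revealing the next link.

### C.1 A chain that resists sample reuse

**Lemma 3** (Hard chain)**.** *There is a universal $C\ge1$ with the following property. Let $N\ge0$ be an integer, $p\in(0,1]$, $S=\lfloor4Np\rfloor+1$ and $D\ge4S^2(N+1)$. There is a distribution over smooth instances $F=\mathbb E_\xi F_\xi$ on $\mathbb R^D$ such that:*

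*(a) $F(0)-\inf F\le CS$ and $\|\nabla^2F\|_{\rm op}\le C$.*

*(b) At each point, the gradient and Hessian of $F_\xi-F$ have norms at most $CW$. Here $W\ge0$ is a function of $\xi$, depending on the point, with $\mathbb EW\le2$ and $\mathbb EW^2\le1/p$. If $p=1$, then $F_\xi=F$.*

*(c) The output $\widehat y$ of any $N$-query algorithm satisfies $\|\nabla F(\widehat y)\|_2\ge1$ with probability at least $1/2$.*

*Proof.* Write $y=(y_1,\dots,y_S)$ with $y_j\in\mathbb R^P$ and $P=4S(N+1)$, ignoring any extra coordinates. Let $u_1,\dots,u_S$ be independent uniformly chosen standard basis vectors of $\mathbb R^P$. Fix four smooth functions on $[0,\infty)$:

- $\psi$ is nonincreasing, equals $1$ on $[0,1/4]$, and vanishes on $[1/3,\infty)$.
- $\chi$ is nonincreasing, equals $1$ on $[0,1/3]$, and vanishes on $[1/2,\infty)$.
- $\phi\le0$ is nondecreasing and constant near $0$. It has $\phi'\ge1$ on $[1/4,4]$ and vanishes on $[5,\infty)$.
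- $h$ is nondecreasing, vanishes on $[0,2]$, and has $h'=2$ on $[3,\infty)$.

Let $\psi_j,\chi_j,\phi_j$ be the values of the first three functions at $\|y_j-u_j\|_2$, and let $\psi_0=1$. A sample consists of independent Bernoulli$(p)$ bits $\xi_1,\dots,\xi_S$. Define

$$F=\sum_{j=1}^S\big(h(\|y_j\|_2)+\psi_{j-1}\phi_j\big),\qquad H_j=\psi_{j-1}\,\phi_j\,\psi\Big(\sum_{l\ge j}\chi_l\Big),$$

$$F_\xi=F+\sum_{j=1}^S\Big(\frac{\xi_j}p-1\Big)H_j.$$

*(a)* We have $F(0)\le0$ and $F\ge-S|\phi(0)|$. The Hessian is block tridiagonal with universally bounded blocks.

*(b)* The function $U=\sum_{l\ge j}\chi_l$ is nonnegative and has a bounded block-diagonal Hessian. Hence $\|\nabla U\|_2^2\lesssim U$. The derivatives of $\psi$ vanish beyond $1/3$, so $\psi(U)$ has universally bounded gradient and Hessian. The same then holds for $H_j$.

If $j\ge2$ and $H_j(y)\ne0$, then $\chi_{j-1}=1$, so $H_l(y)=0$ for all $l<j$. The open sets $\{H_j\ne0\}$ are therefore disjoint. The derivatives of $H_j$ vanish outside the closure of its own set. By continuity, they also vanish on the closure of every other such set. At each point, then, at most one $H_j$ has a nonzero gradient or Hessian. Take $W=|\xi_j/p-1|$ for that index, or $W=0$ if there is none.

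*(c)* We first show that

$$\|y_S-u_S\|_2>1/4\quad\Longrightarrow\quad\|\nabla F(y)\|_2\ge1. \tag{11}$$

Let $j$ be the first index with $\|y_j-u_j\|_2>1/4$, so that $\psi_{j-1}=1$. Differentiate in block $j$ along the unit vector parallel to $y_j-u_j$. Three terms can contribute.

- The term $\psi_j\phi_{j+1}$, if present, contributes $\psi'\phi_{j+1}\ge0$.
- The term $\phi_j$ contributes $\phi'\ge0$. This is at least $1$ if $\|y_j\|_2\le3$.
- The term $h(\|y_j\|_2)$ contributes $0$ if $\|y_j\|_2\le2$. Otherwise it contributes at least $h'(\|y_j\|_2)\frac{\|y_j\|_2-1}{\|y_j\|_2+1}\ge0$. This is at least $1$ if $\|y_j\|_2\ge3$.

This proves (11).

Now run the algorithm against a simulated oracle with a counter $k$, initially $0$. On a query with sample $\xi$, if $k<S$, the oracle reads $\xi_{k+1}$ and increases $k$ by one when this bit is $1$. Using the updated counter, it deletes from $F_\xi$ all terms $\psi_{j-1}\phi_j$, $H_j$ and $\chi_j$ with $j>k$. It returns the gradient of what remains.

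The replies involve only vectors and bits of index at most $k$. Given the history, the next bit to be read is either fresh or already known to be $0$. Each query thus increases $k$ with conditional probability at most $p$. By Markov's inequality, the counter reaches $S$ with probability at most $Np/S<1/4$.

Call a query or the output *lucky* if $\|y_j-u_j\|_2\le1/2$ for some $j$ exceeding the counter at the time the point is chosen. Given the history, each such $u_j$ is uniform. A ball of radius $1/2$ contains at most one basis vector. A lucky point therefore occurs with probability at most $(N+1)S/P=1/4$.

Consider a query that is not lucky, made with counter $k<S$. Near this point, $\psi_j=\chi_j=0$ for all $j>k$. The terms $\psi_{j-1}\phi_j$ and $H_j$ with $j\ge k+2$ vanish, and those with $j=k+1$ contribute $(\xi_{k+1}/p)\psi_k\phi_{k+1}$ to $F_\xi$. The oracle keeps this contribution if the bit is $1$, and it is zero otherwise. The simulated reply is therefore the true reply. When $k=S$, nothing is deleted.

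With probability at least $1/2$, no point is lucky and the counter stays below $S$. On this event the real and simulated runs agree, and (11) applies to the output. □

### C.2 Combining chains in a normed space

An *$a$-frame* consists of weights $w_i>0$ with $\sum_{i=1}^mw_i=1$ and linear maps $A_i$ from $\mathbb R^D$ into the gradient space, such that

$$\frac a2\sum_iw_i\|v_i\|_2\le\Big\|\sum_iA_iv_i\Big\|_*\le a\Big(\sum_iw_i\|v_i\|_2^2\Big)^{1/2} \tag{12}$$

for all $v_1,\dots,v_m$. We also require $\|A_iv\|_2=\alpha_i\|v\|_2$ and $\|A_iv\|_*=\alpha_i^*\|v\|_2$ for some numbers $\alpha_i,\alpha_i^*$.

Pairing a vector $s$ with $\sum_iA_iv_i$, where $v_i=A_i^\top s/w_i$, turns the upper bound in (12) into

$$\sum_i\frac{\|A_i^\top s\|_2^2}{w_i}\le a^2\|s\|^2. \tag{13}$$

**Proposition 2** (Lower bound from a frame)**.** *There is a universal $c_0\in(0,1/2]$ with the following property. Suppose that $p_i\in(0,1]$ and $\lambda_i\ge a/L$ satisfy $a\sum_iw_i\lambda_i\le\Delta$ and*

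$$\alpha_i^2\le w_ip_i\sigma^2,\qquad (\alpha_i^*)^2\le w_ip_i\delta^2\lambda_i^2,\qquad \sum_i\frac{(\alpha_i^*)^2}{w_i\lambda_i^2}\le\delta^2. \tag{14}$$

*Suppose the space has an $a$-frame with these data and with $D$ large enough in terms of them. Then every algorithm making*

$$N\le\frac{\Delta}{a\sum_iw_ip_i\lambda_i} \tag{15}$$

*queries has $\mathbb E\|\nabla f(\widehat x)\|_*\ge c_0a$ on some admissible instance. If all $p_i=1$, condition (14) may be dropped.*

The third condition in (14) follows from the second whenever $\sum_ip_i\le1$.

*Proof.* Draw independent chains $F_i$ from Lemma 3 with parameters $(N,p_i)$. A sample $\xi$ consists of independent samples $\xi^{(i)}$ for these chains. Put $\nu_i=aw_i\lambda_i$, $x_0=0$ and

$$f_\xi(x)=\frac1{5C}\sum_i\nu_i\,F_{i,\xi^{(i)}}\big(A_i^\top x/\nu_i\big).$$

*Initial gap.* By Lemma 3(a) and (15), the gap is at most $\frac15\sum_i\nu_i(1+4Np_i)\le\Delta$.

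*Smoothness.* By (12), (13) and $\lambda_i\ge a/L$,

$$\|\nabla^2f(x)s\|_*^2\le a^2\sum_i\frac{w_i\|A_i^\top s\|_2^2}{\nu_i^2}=\sum_i\frac{\|A_i^\top s\|_2^2}{w_i\lambda_i^2}\le L^2\|s\|^2.$$

*Variance.* The noises of the chains are independent and centered. Hence $\mathbb E\|Z_\xi(x)\|_2^2\le\sum_i\alpha_i^2/p_i\le\sigma^2$.

*Similarity.* Fix $x,s$ and let $g_i=\alpha_i^*\|A_i^\top s\|_2/\nu_i$. Lemma 3(b) gives $\|\nabla^2(f_\xi-f)(x)s\|_*\le\frac15\sum_ig_iW_i$ with independent $W_i$, and

$$\mathbb E\Big(\sum_ig_iW_i\Big)^2\le\sum_i\frac{g_i^2}{p_i}+4\Big(\sum_ig_i\Big)^2.$$

By (13) and the second condition in (14), $\sum_ig_i^2/p_i\le\delta^2\|s\|^2$. By Cauchy–Schwarz, (13) and the third condition, $(\sum_ig_i)^2\le\delta^2\|s\|^2$. Thus $\mathbb E\|\nabla^2(f_\xi-f)(x)s\|_*^2\le\delta^2\|s\|^2$. Integrating along a segment and applying Jensen's inequality proves (A3).

If all $p_i=1$, there is no noise, so (A2) and (A3) hold without (14).

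*Hardness.* Fix $i$. Together with a simulation of all the other chains, the algorithm is an $N$-query algorithm for $F_i$, with output $\widehat y_i=A_i^\top\widehat x/\nu_i$. By (12) and Lemma 3(c),

$$\mathbb E\|\nabla f(\widehat x)\|_*\ge\frac{a}{10C}\sum_iw_i\,\mathbb E\|\nabla F_i(\widehat y_i)\|_2\ge\frac a{20C}.$$

Some instance has expected error at least this average. □

**Lemma 4** (Extremal families give frames)**.** *Let $\Psi$ be continuous and positive away from $0$, with $\Psi(tz)=t^2\Psi(z)$ for real $t$. Let*

$$\Lambda_m:=\max_{(z_1,\dots,z_m)\ne0}\frac{\mathbb E\|\sum_i\omega_iz_i\|_*^2}{\sum_i\Psi(z_i)}.$$

*Take a maximizer, discard its zero vectors, and scale it so that the numerator is $a^2$. For every $D$, some replica has an $a$-frame with*

$$w_i=\Lambda_m\Psi(z_i)/a^2,\qquad\alpha_i=\|z_i\|_2,\qquad\alpha_i^*=\|z_i\|_*.$$

*Proof.* A maximizer exists by compactness, and the weights sum to one. Consider the convex function

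$$\Phi(\theta):=\Big(\mathbb E\Big\|\sum_i\omega_i\theta_iz_i\Big\|_*^2\Big)^{1/2}.$$

Maximality gives $\Phi(\theta)\le a(\sum_iw_i\theta_i^2)^{1/2}$, with equality at $\theta=\mathbf 1$. Any subgradient of $\Phi$ at $\mathbf 1$ is therefore a subgradient of this majorant. The majorant is differentiable there, so the subgradient equals $aw$. It follows that

$$a\sum_iw_i\theta_i\le\Phi(\theta)\le a\Big(\sum_iw_i\theta_i^2\Big)^{1/2}. \tag{16}$$

Index the $M$ copies of the replica by all tuples $\varsigma=(\varsigma_i)_i$ of sign vectors $\varsigma_i\in\{\pm1\}^D$. Define $(A_iv)_\varsigma=M^{-1/2}\langle\varsigma_i,v\rangle z_i$. These maps have the stated $\alpha_i$ and $\alpha_i^*$. For uniform $\varsigma$, the variables $\langle\varsigma_i,v_i\rangle$ are independent and symmetric, so

$$\Big\|\sum_iA_iv_i\Big\|_*^2=\mathbb E_\varsigma\,\Phi\big((|\langle\varsigma_i,v_i\rangle|)_i\big)^2.$$

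The upper bound in (12) follows directly from (16). The lower bound follows from (16), Jensen's inequality, and Khintchine's inequality $\mathbb E|\langle\varsigma_i,v\rangle|\ge\|v\|_2/2$. □

### C.3 Complexity consequences

Fix a universal integer $\kappa>1/c_0$ and put $a=\kappa\varepsilon$. Taking $c\le1/\kappa$ ensures $a^2\le L\Delta$. An algorithm with expected error at least $c_0a$ does not solve the problem. Since $\mathcal C(\varepsilon)\le\kappa^4\mathcal C(a)$ and $\mathcal N(\varepsilon)\le\kappa^4\mathcal N(a)$, it suffices to prove the lower bounds in terms of $a$.

**Two basic bounds.** First, more than $L\Delta/a^2$ queries are needed. This is Proposition 2 with one map, $p_1=1$ and $\lambda_1=a/L$. A single row of a wide layer supplies the frame in the layerwise case. Lemma 4 with $m=1$ supplies it for replicas.

Second, more than $\sigma_*^2/(4a^2)$ queries are needed. Choose $v$ with $\|v\|_*=1$ and $\|v\|_2=1/\bar\rho$. For standard Gaussian $\xi$ and $x_0=0$, both instances

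$$f_\xi^\pm(x)=\tfrac L2\langle v,x\rangle^2+(\pm a+\sigma_*\xi)\langle v,x\rangle$$

are admissible. They satisfy $\|\nabla f^+(x)\|_*+\|\nabla f^-(x)\|_*\ge2a$ everywhere. With $N\le\sigma_*^2/(4a^2)$ queries, the Kullback–Leibler divergence between the two transcripts is at most $2Na^2/\sigma_*^2\le1/2$. By Pinsker's inequality, their total variation distance is at most $1/2$. One of the instances therefore has expected error at least $a/2$.

*Proof of Theorem 1(b).* Index the rows of all layers by $i$, and let $t_i$ be the radius of the layer containing row $i$. Set

$$\lambda_i=\max\Big\{\frac{t_i\sigma}\delta,\frac a\mu\Big\},\qquad Q=\sum_i\frac{t_i^2}{\lambda_i},\qquad w_i=\frac{t_i^2}{\lambda_iQ},\qquad p_i=\frac{a^2}{\sigma^2\lambda_iQ}.$$

The right side of (15) is then $N_0:=\Delta\sigma^2Q/a^3$. This is exactly the sum over layers in $\mathcal C(a)$. If $N_0\le\max\{L\Delta,\sigma_*^2\}/a^2$, the two basic bounds already prove the claim. Otherwise, since $\lambda_i\ge a/L$,

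$$p_i\le\frac{L\Delta}{a^2N_0}\le1,\qquad a\sum_iw_i\lambda_i=\frac{\sigma_*^2}{a^2N_0}\,\Delta\le\Delta.$$

Suppose $d_\ell\ge r_\ell D$, and give the rows of each layer disjoint blocks of $D$ columns. Let $A_iv$ place $(aw_i/t_i)v^\top$ in row $i$ and its column block. The rows of each layer are then orthogonal, so

$$\Big\|\sum_iA_iv_i\Big\|_*=a\sum_iw_i\|v_i\|_2.$$

This is an $a$-frame with $\alpha_i=aw_i/t_i$ and $\alpha_i^*=aw_i$. The first condition in (14) holds with equality. The second follows from $\delta\lambda_i\ge t_i\sigma$, and the third from $\lambda_i\ge a/\delta$. By Proposition 2, more than $N_0\ge\mathcal C(a)/3$ queries are needed. □

*Proof of Theorem 3(a).* Choose $\lambda\ge a/L$ attaining at least half of the supremum in $\mathcal N(a)$, and let $n=n_a(\lambda)$. If $n=1$ or $\lambda>\Delta/a$, then

$$\frac{\Delta n}{a\lambda}\le\frac{L\Delta+\sigma_*^2}{a^2},$$

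using Lemma 2 in the second case. The two basic bounds then suffice.

Otherwise, (7) at accuracy $a$ fails for $m=n-1$ vectors. Apply Lemma 4 with $\Psi=\Psi_\lambda$. Then $\Lambda_m>ma^2$, so $\Psi_\lambda(z_i)\le w_i/m$. All hypotheses of Proposition 2 hold with $p_i=1/m$ and $\lambda_i=\lambda$. Hence more than $\Delta m/(a\lambda)\ge\Delta n/(2a\lambda)$ queries are needed. Together with the second basic bound, this proves the claim. □

*Proof of Theorem 3(b).* Apply Lemma 4 with $\Psi(z)=\|z\|_2\|z\|_*$, choosing $m$ so that $\Lambda_m\ge\Gamma/2$. Set

$$p_i=\frac{\alpha_i^2}{w_i\sigma^2},\qquad\lambda_i=\frac{\sigma\alpha_i^*}{\delta\alpha_i}.$$

The first two conditions in (14) hold with equality. As $a$ decreases, the maximizer is only rescaled. Thus $w_i$ and $\lambda_i$ stay fixed, while $p_i$ is proportional to $a^2$. For small $a$ we therefore have $\sum_ip_i\le1$, $\lambda_i\ge a/L$ and $a\sum_iw_i\lambda_i\le\Delta$. Finally,

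$$\sum_iw_ip_i\lambda_i=\frac{\sum_i\alpha_i\alpha_i^*}{\delta\sigma}=\frac{a^2}{\Lambda_m\delta\sigma}.$$

By Proposition 2, more than $\Gamma\delta\sigma\Delta/(2a^3)$ queries are needed. □

### C.4 Scope and limitations

The upper bounds hold in every dimension, but they assume an exact LMO and known problem constants. The lower bounds need wide layers or many replicas, so they do not settle the complexity in a fixed small dimension. For general norms, the logarithmic gaps between Theorems 2 and 3 remain open. Our comparison with scalar-weight VENUS concerns its bound (4); we prove no lower bound specific to that algorithm.

## D Conclusion

For layerwise norms, (6) is the minimax complexity under the assumptions of VENUS. It is attained by choosing the correction scale layer by layer and by refreshing the layers in $\mathcal V$ at rates roughly inversely proportional to their radii. For an arbitrary norm, the mixed type constant determines the optimal coefficient of $\varepsilon^{-3}$ up to a factor $O(\log^3(2T))$. Whether the layerwise rule also improves practical training remains to be tested.
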